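# The Exact Sketch Size for Regularized Influence Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-scale data attribution stores each training gradient $g$ as a short sketch $Pg\in\mathbb R^m$ and estimates the influence $g^\top(F+\lambda I)^{-1}g'$ from it. Hu, Hu, Ma and Zhao (2026) proved that $m=O((d_\lambda+\log(1/\delta))/\varepsilon^2)$ rows give error $\varepsilon$ uniformly over $\operatorname{range}(F)$, where $d_\lambda$ is the effective dimension of the curvature $F$.

We determine the smallest sketch size at which this guarantee is possible.

1. **Smaller sketches:** an explicit estimator needs only $O(d_{\varepsilon^2\lambda}+\log(1/\delta))$ rows, under a fourth-moment assumption, and covers every test gradient without leakage. The quantity $d_{\varepsilon^2\lambda}$ never exceeds $\operatorname{rank}(F)$ or $d_\lambda/\varepsilon^2$.
2. **Exact threshold:** for every spectrum, the number of Gaussian or Rademacher rows required is $m_\star\pm O(\sqrt{m_\star})$ for an explicit $m_\star$. No oblivious sketch does better with any estimator.
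3. **Plug-in estimation:** we sharpen the bound for the usual estimator and show that retuning its ridge cannot, in general, reach the threshold.
4. **Factorized influence:** the gains extend to Kronecker sketches of arbitrary curvature, including EK-FAC.

## 1 Introduction

Influence functions score a training example by its first-order effect on a test loss (Koh and Liang, 2017). Keeping a full gradient for every training example is too expensive for large models, so attribution systems keep a random projection of each (Park et al., 2023; Choe et al., 2024). The projection dimension sets both the size of this database and the cost of scanning it.

Hu et al. (2026) gave a uniform accuracy guarantee for this procedure, together with a worst-case lower bound of the same order. Both results concern one estimator, which substitutes the sketched quantities into the influence formula. We ask how many rows the guarantee itself requires on a given curvature.

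**Setup and Notation.** Let $F\succeq0$ be $d\times d$, with nonzero eigenvalues $\sigma_1,\dots,\sigma_r$. Fix $\lambda>0$ and $\varepsilon,\delta\in(0,1)$, and write
$$\tau_\lambda(g,g')=g^\top(F+\lambda I)^{-1}g',\qquad \tau_0(g,g')=g^\top F^\dagger g',\qquad H=F(F+\lambda I)^{-1}.$$
The effective dimension at scale $\mu$ is $d_\mu=d_\mu(F)=\sum_j\sigma_j/(\sigma_j+\mu)$. It satisfies $d_\mu/a\le d_{a\mu}\le d_\mu$ for $a\ge1$. Unmarked norms are Euclidean or spectral. An estimator $\widehat\tau$ is **$\varepsilon$-accurate** if
$$|\widehat\tau(g,g')-\tau_\lambda(g,g')|\le\varepsilon\sqrt{\tau_0(g,g)\,\tau_0(g',g')}\qquad\text{for all }g,g'\in\operatorname{range}(F).\tag{1}$$

Unless stated otherwise, $P\in\mathbb R^{m\times d}$ has rows $W_i^\top/\sqrt m$, where the $W_i$ are independent copies of a centered vector $W$ with identity covariance. We use two assumptions.

- **(A1)** $\mathbb E\langle W,v\rangle^4\le\kappa\|v\|^4$ for all $v$.
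- **(A2)** The coordinates of $W$ are independent, with sub-Gaussian norm at most $\kappa$.

Every sub-Gaussian vector satisfies (A1). The constants $c,C>0$ depend only on $\kappa$, or on the sub-Gaussian norm of $W$ where that is the assumption.

The *plug-in estimator* is $\widetilde\tau_\lambda(g,g')=(Pg)^\top(PFP^\top+\lambda I)^{-1}Pg'$. Theorem 2 of Hu et al. (2026) states that, for sub-Gaussian rows, it is $\varepsilon$-accurate with probability $1-\delta$ when
$$m\ge C\,\frac{d_\lambda+\log(1/\delta)}{\varepsilon^2}.\tag{2}$$

**Our Contributions.** We keep the sketch and the stored vectors $Pg$, and change how they are decoded. The *Galerkin estimator* is
$$\widehat\tau_\lambda(g,g')=(Pg)^\top\big(PF^2P^\top+\lambda PFP^\top\big)^\dagger PFg'.\tag{3}$$
It accesses the curvature only through the $m$ columns of $FP^\top$. Below, $g'_\parallel$ is the projection of $g'$ onto $\operatorname{range}(F)$.

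> **Main Result 1 (Smaller sketches, Theorem 7).** Under (A1), let $m\ge C(d_{\varepsilon^2\lambda}+\log(1/\delta))$. With probability at least $1-\delta$, for all $g\in\operatorname{range}(F)$ and all $g'\in\mathbb R^d$,
> $$|\widehat\tau_\lambda(g,g')-\tau_\lambda(g,g')|\le\varepsilon\sqrt{\tau_0(g,g)\,\tau_\lambda(g'_\parallel,g'_\parallel)}.$$

This implies (1), and the sketch size is never of larger order than (2). For $\sigma_j=j^{-\alpha}$ with $\alpha>1$, the factor $\varepsilon^{-2}$ becomes $\varepsilon^{-2/\alpha}$. For exponential decay, the dependence on $1/\varepsilon$ becomes logarithmic.

We next identify the optimal size, including its leading constant. If $\varepsilon\ge\|H\|$, the zero estimator is already accurate. For $\varepsilon<\|H\|$, define the **critical dimension**
$$m_\star=\min_{0\le t<1/\max_jq_j}\ \sum_{j=1}^r\frac1{1-tq_j},\qquad q_j=\frac{\sigma_j}{(\sigma_j+\lambda)^2}-\frac{\varepsilon^2}{\sigma_j}.\tag{4}$$

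> **Main Result 2 (Exact threshold, Theorems 2 and 3).** Assume (A2), and take any $F$, $\lambda$ and $\varepsilon<\|H\|$.
>
> (i) If $\sqrt m\ge\sqrt{m_\star}+C\sqrt{\log(e/\delta)}$, then with probability at least $1-\delta$ some estimator $(Pg)^\top K(Pg')$ is $\varepsilon$-accurate, and (3) is $\varepsilon/\sqrt{1-\varepsilon^2}$-accurate.
>
> (ii) If $m<m_\star$, then an $\varepsilon$-accurate estimator based on $Pg$ exists with probability at most $C\sqrt{m_\star}/(m_\star-m)$, even if it is given all of $F$ and $g'$.
>
> Part (ii) holds for every distribution of $P$, after a suitable rotation of $F$.

The plug-in estimator also does better than (2), but it can remain far from $m_\star$.

> **Main Result 3 (Plug-in estimation, Theorem 5).** Let $s_\lambda=\operatorname{tr}H(I-H)\le d_\lambda$. For sub-Gaussian rows, (2) can be replaced by
> $$m\ge C\Big(\frac{d_\lambda}{\varepsilon}+\frac{s_\lambda+\log(e/\delta)}{\varepsilon^2}\Big).$$
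> If $k$ eigenvalues lie in $[\lambda/2,2\lambda]$, the Gaussian plug-in estimator needs $\Omega(k/\varepsilon^2)$ rows, whichever fixed ridge it uses.

Finally, we treat sketches $P=P_A\otimes P_E$. Hu et al. (2026) analyze them when $F=A\otimes E$, and leave the eigenvalue-corrected curvature EK-FAC (George et al., 2018) as an open problem.

> **Main Result 4 (Factorized influence, Theorem 6).** For $F=A\otimes E$ and constant $\delta$, estimator (3) needs factor sizes of order only $1+d_{\varepsilon^2\lambda/\|E\|}(A)$ and $1+d_{\varepsilon^2\lambda/\|A\|}(E)$. For arbitrary $F$, a total size of order $d_{\varepsilon^2\lambda}$ suffices up to a logarithm, provided each factor size exceeds a corresponding partial effective dimension.

### 1.1 Related Works

The closest work is Hu et al. (2026), whose accuracy criterion we adopt. Their upper bound is related to approximate matrix multiplication (Cohen et al., 2016). A separate line of work shows that sketching acts like additional damping (Dereziński et al., 2020; LeJeune et al., 2024), and Seth et al. (2027) apply this to attribution. Those results concern expectations, fixed queries or averages, rather than the uniform bound (1). Theorem 5(ii) shows that correcting the damping does not remove the $\varepsilon^{-2}$ cost of (1).

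The algebraic form of (3) is familiar from Nyström and sketched kernel ridge regression (Rudi et al., 2015; Yang et al., 2017). For Gaussian sketches, residual bounds like our Corollary 11 follow from range-finder and Nyström analyses (Halko et al., 2011; Frangella et al., 2023). Applying a Nyström inverse directly would require the uncompressed training gradients, or a second pass over them.

Measuring a sketch by its kernel is the classical radius-of-information viewpoint. Hinrichs et al. (2021) use it to bound the error of recovering a point of an ellipsoid from Gaussian measurements, up to constants.

Our threshold is the codimension at which a random subspace misses a quadratic cone. For Gaussian rows, the upper bound can also be derived from Gordon's (1988) escape theorem. The converses of Amelunxen et al. (2014) and Oymak and Tropp (2018) require convexity, which our cone lacks. Han (2022) obtains a dimension-free first-order formula for the related problem of Gaussian covariance estimation.

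We use the resolvent potential of Batson et al. (2012), which Srivastava and Vershynin (2013) applied to random updates. The main new step is Lemma 10: once the potential is minimized over the barrier position, its expected decrease can also be bounded from above. This yields the converse.

## 2 Projection-Based Influence Approximation

### 2.1 Optimal Decoding

We first fix an arbitrary matrix $P$. Let $\Pi$ be the orthogonal projector onto
$$\mathcal N=\{y\in\operatorname{range}(F):PF^{1/2}y=0\},$$
and set $\rho=\rho(P)=\|H\Pi\|<1$. Since $H^2\preceq F/(4\lambda)$,
$$\rho^2\le\|F^{1/2}\Pi\|^2/(4\lambda).\tag{5}$$

**Theorem 1 (Optimal error of a fixed sketch).**

1. If $\varepsilon<\rho$, no function of $(P,F,Pg,g')$ is $\varepsilon$-accurate.
2. There is an $m\times m$ matrix $K$, depending on $P,F,\lambda$, such that $(Pg)^\top K(Pg')$ is $\rho$-accurate.
3. For all $g\in\operatorname{range}(F)$ and $g'\in\mathbb R^d$,
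$$|\widehat\tau_\lambda(g,g')-\tau_\lambda(g,g')|\le\frac{\sqrt{\tau_0(g,g)}}{\sqrt{1-\rho^2}}\ \big\|\Pi F^{1/2}(F+\lambda I)^{-1}g'\big\|.\tag{6}$$
In particular, $\widehat\tau_\lambda$ is $\rho/\sqrt{1-\rho^2}$-accurate.

*Proof.* For $g,g'\in\operatorname{range}(F)$, write $g=F^{1/2}y$ and $g'=F^{1/2}y'$ with $y,y'\in\operatorname{range}(F)$. Then $\tau_0(g,g)=\|y\|^2$ and $\tau_\lambda(g,g')=y^\top Hy'$. Put $V=F^{1/2}P^\top$ and $\mathcal S=\operatorname{range}(V)$. We have $Pg=V^\top y$ and an orthogonal decomposition $\operatorname{range}(F)=\mathcal S\oplus\mathcal N$.

*Part 1.* Choose a unit vector $y\in\mathcal N$ with $\|Hy\|=\rho$, and let $y'=Hy/\rho$. The gradients $g$ and $-g$ both have sketch zero, while their influences on $g'$ are $\rho$ and $-\rho$.

*Part 2.* Parrott's (1978) theorem states that, for given blocks $B_{12},B_{21},B_{22}$,
$$\min_{B_{11}}\left\|\begin{pmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix}\right\|=\max\left\{\big\|(B_{21}\ \ B_{22})\big\|,\ \left\|\binom{B_{12}}{B_{22}}\right\|\right\}.$$
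Apply it to the blocks of $H$ on $\mathcal S\oplus\mathcal N$. It gives a matrix $Z$ with row and column spaces in $\mathcal S$ and $\|H-Z\|=\rho$. Take $K=V^\dagger Z(V^\dagger)^\top$, so that $VKV^\top=Z$.

*Part 3.* Now let $g'$ be arbitrary. Set
$$T=F+\lambda I,\qquad z=T^{-1}F^{1/2}g',\qquad \widehat z=V(V^\top TV)^\dagger V^\top Tz.$$
Then $\tau_\lambda(g,g')=y^\top z$ and $\widehat\tau_\lambda(g,g')=y^\top\widehat z$. The error $e=z-\widehat z$ lies in $\operatorname{range}(F)$ and satisfies $V^\top Te=0$ and $\Pi e=\Pi z$.

Hence $v=Te/\lambda$ belongs to $\mathcal N$. Since $e=v-Hv$, we have $\|e-v\|\le\rho\|v\|$. Squaring this inequality gives
$$2\langle e,v\rangle\ge\|e\|^2+(1-\rho^2)\|v\|^2\ge2\sqrt{1-\rho^2}\,\|e\|\|v\|.$$
Also $\langle e,v\rangle=\langle\Pi z,v\rangle\le\|\Pi z\|\|v\|$, and $v=0$ only if $e=0$. Thus $\|e\|\le\|\Pi z\|/\sqrt{1-\rho^2}$, which proves (6). When $g'=F^{1/2}y'$, we have $\|\Pi z\|=\|\Pi Hy'\|\le\rho\|y'\|$. ∎

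**Remark.** There is also an explicit estimator that uses only $Pg$ and $Pg'$. For $g'\in\operatorname{range}(F)$, replace $g'$ in (3) by $FP^\top(PFP^\top)^\dagger Pg'=F^{1/2}(I-\Pi)y'$. The error is at most
$$\rho\|y\|\Big(\|\Pi y'\|+\frac{\|(I-\Pi)y'\|}{\sqrt{1-\rho^2}}\Big)\le\frac{\sqrt2\,\rho}{\sqrt{1-\rho^2}}\|y\|\|y'\|.$$
This version needs only the $m\times m$ matrices $PFP^\top$ and $PF^2P^\top$.

### 2.2 Regularized Projection

By Theorem 1, an $\varepsilon$-accurate estimator exists exactly when $\rho(P)\le\varepsilon$. We now find when a random sketch meets this condition. Throughout this subsection, $\varepsilon<\|H\|$.

**Theorem 2 (Upper bound on the sketch size).** Suppose that either

- (A1) holds and $m\ge C(m_\star+\log(1/\delta))$, or
- (A2) holds and $\sqrt m\ge\sqrt{m_\star}+C\sqrt{\log(e/\delta)}$.

Then $\rho(P)\le\varepsilon$ with probability at least $1-\delta$.

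*Proof.* On $\operatorname{range}(F)$, let $Q=F(F+\lambda I)^{-2}-\varepsilon^2F^\dagger$. Its eigenvalues are the $q_j$ in (4), and at least one is positive. For $g=F^{1/2}y$ with $y\in\operatorname{range}(F)$, we have $g^\top Qg=\|Hy\|^2-\varepsilon^2\|y\|^2$. Therefore
$$\rho(P)\le\varepsilon\iff g^\top Qg\le0\ \text{ for all }g\in\operatorname{range}(F)\cap\ker P.\tag{7}$$
Let $M$ be the first number of rows at which the right side holds. The claim is the tail bound for $M$ in Proposition 8, applied with $\psi_0=m_\star$. ∎

**Theorem 3 (Lower bound for every spectrum).** Let $m<m_\star$.

1. Under (A2), $\Pr(\rho(P)\le\varepsilon)\le C\sqrt{m_\star}/(m_\star-m)$.
2. For any distribution of $P$ on $\mathbb R^{m\times d}$, the same bound holds, with an absolute constant, for some curvature that has the same range and eigenvalues as $F$.

*Proof.* Proposition 8 gives $\mathbb E|M-m_\star|\le C\sqrt{m_\star}$. Part 1 follows from Markov's inequality.

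For part 2, write $F=U\Lambda U^\top$ with $\Lambda=\operatorname{diag}(\sigma_j)$. Let $F_O=UO\Lambda O^\top U^\top$, where $O$ is a Haar orthogonal matrix independent of $P$. By (7), success for $F_O$ means that $\operatorname{diag}(q_j)$ is nonpositive on $O^\top\ker(PU)$.

Given $P$, this space contains a uniformly distributed subspace of codimension $m$ in $\mathbb R^r$. That subspace has the law of the kernel of an $m\times r$ Gaussian matrix. Part 1 therefore bounds the success probability averaged over $O$, and some fixed $O$ satisfies the bound. ∎

The critical dimension can be compared with ordinary effective dimensions.

**Proposition 4 (Size of the critical dimension).** Always $m_\star\le\min\{r,\,2d_{4\varepsilon^2\lambda}\}$. If $\varepsilon\le1/6$ and $F$ has an eigenvalue in $[\lambda/2,2\lambda]$, then $m_\star\ge\frac23d_{4\varepsilon^2\lambda}$.

*Proof.* Taking $t=0$ in (4) gives $r$. Taking $t=2\lambda$ gives $1-tq_j\ge\frac12(1+4\varepsilon^2\lambda/\sigma_j)$, which proves the other upper bound.

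An eigenvalue in $[\lambda/2,2\lambda]$ has $q_j\ge\frac2{9\lambda}(1-9\varepsilon^2)\ge\frac1{6\lambda}$. Every admissible $t$ is then below $6\lambda$, so $1-tq_i\le1+6\varepsilon^2\lambda/\sigma_i$ for all $i$. Thus $m_\star\ge d_{6\varepsilon^2\lambda}\ge\frac23d_{4\varepsilon^2\lambda}$. ∎

### 2.3 Plug-In Estimation

Eigenvalues far above $\lambda$ contribute almost one each to $d_\lambda$, but little to $s_\lambda=\sum_j\lambda\sigma_j/(\sigma_j+\lambda)^2$. Only the smaller quantity needs the factor $\varepsilon^{-2}$.

**Theorem 5 (Bounds for the plug-in estimator).**

(i) If $W$ is sub-Gaussian and $m\ge C\big(d_\lambda/\varepsilon+(s_\lambda+\log(e/\delta))/\varepsilon^2\big)$, then $\widetilde\tau_\lambda$ is $\varepsilon$-accurate with probability at least $1-\delta$.

(ii) Let $P$ be Gaussian, and let $F$ have $k\ge2$ eigenvalues in $[\lambda/2,2\lambda]$. If $\varepsilon\le c$ and $m\le ck/\varepsilon^2$, then for each fixed $\lambda'>0$, the probability that $\widetilde\tau_{\lambda'}$ is an $\varepsilon$-accurate estimator of $\tau_\lambda$ is at most $2e^{-ck}$.

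Appendix B contains the proof.

### 2.4 Factorized Influence

Let $d=d_Ad_E$ and $P=P_A\otimes P_E$, with independent factors that have $m_A$ and $m_E$ rows. For a $d\times d$ matrix $B$, define the partial traces
$$\operatorname{tr}_AB=\sum_a(e_a\otimes I)^\top B(e_a\otimes I),\qquad\operatorname{tr}_EB=\sum_b(I\otimes e_b)^\top B(I\otimes e_b).$$

**Theorem 6 (Upper bound for factorized sketches).** In each of the following cases, $\widehat\tau_\lambda$ is $\varepsilon$-accurate with probability at least $1-\delta$.

(i) **Kronecker curvature.** $F=A\otimes E\ne0$ with $A,E\succeq0$, both sketch factors satisfy (A1), and
$$m_A\ge C\big(d_{\varepsilon^2\lambda/\|E\|}(A)+\log(2/\delta)\big),\qquad m_E\ge C\big(d_{\varepsilon^2\lambda/\|A\|}(E)+\log(2/\delta)\big).$$

(ii) **Arbitrary curvature.** Both sketch factors are Gaussian. With $\mu=\varepsilon^2\lambda/2$, $B=F(F+\mu I)^{-1}$ and $\mathcal L=\log((2+d_\mu)/\delta)$,
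$$m_A\ge C(1+\|\operatorname{tr}_AB\|)\mathcal L,\qquad m_E\ge C(1+\|\operatorname{tr}_EB\|)\mathcal L,\qquad m_Am_E\ge Cd_\mu\mathcal L.$$

Appendix C contains the proof.

**Remark.** The sizes in (i) are never of larger order than those of Hu et al. (2026), which scale as $d_{\lambda/\|E\|}(A)/\varepsilon^2$ and $d_{\lambda/\|A\|}(E)/\varepsilon^2$. An EK-FAC curvature has a product eigenbasis and arbitrary eigenvalues $\sigma_{ij}$. For it, the partial effective dimensions in (ii) are
$$\|\operatorname{tr}_AB\|=\max_j\sum_i\frac{\sigma_{ij}}{\sigma_{ij}+\mu},\qquad\|\operatorname{tr}_EB\|=\max_i\sum_j\frac{\sigma_{ij}}{\sigma_{ij}+\mu}.$$

## 3 Influence with Out-of-Range Test Gradients

The plug-in estimator responds to the part of $g'$ in $\ker(F)$. Hu et al. (2026) control this leakage for finitely many test gradients, using at least order $r/\varepsilon^2$ rows. Estimator (3) has no leakage for any sketch, because it depends on $g'$ only through $Fg'$. We can also strengthen the normalization on the test side.

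**Theorem 7 (Uniform bound for all test gradients).** Assume (A1) and $m\ge C(d_{\varepsilon^2\lambda}+\log(1/\delta))$. With probability at least $1-\delta$, for all $g\in\operatorname{range}(F)$ and $g'\in\mathbb R^d$,
$$|\widehat\tau_\lambda(g,g')-\tau_\lambda(g,g')|\le\varepsilon\sqrt{\tau_0(g,g)\,\tau_\lambda(g'_\parallel,g'_\parallel)}.$$

*Proof.* Let $\mu=\varepsilon^2\lambda/2$, so that $d_\mu\le2d_{\varepsilon^2\lambda}$. By Corollary 11, $\|F^{1/2}\Pi\|^2\le\mu$ with probability at least $1-\delta$. On this event, (5) gives $\rho^2\le1/8$, and
$$\|\Pi F^{1/2}(F+\lambda I)^{-1}g'\|^2\le\mu\|(F+\lambda I)^{-1}g'_\parallel\|^2\le\frac{\varepsilon^2}2\,\tau_\lambda(g'_\parallel,g'_\parallel).$$
Substitute both bounds into (6). ∎

## 4 Examples and Discussion

The table applies Proposition 4, Theorem 5 and (2) to Gaussian sketches. We take $\delta$ constant, $\varepsilon$ and $\lambda$ small, and $k$ large. The decaying spectra are assumed to extend below $\varepsilon^2\lambda$, and constants may depend on $\alpha$.

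| Spectrum | Plug-in estimator | Optimal size $m_\star$ |
|---|---|---|
| $k$ eigenvalues equal to $\lambda$ | $\Theta(k/\varepsilon^2)$ | $k$ |
| $\sigma_j=e^{-j/k}$ | $\Omega(k/\varepsilon^2)$ | $\Theta(d_\lambda+k\log(1/\varepsilon))$ |
| $\sigma_j=j^{-\alpha}$, $\alpha>1$ | $\Theta(d_\lambda/\varepsilon^2)$ | $\Theta(d_\lambda/\varepsilon^{2/\alpha})$ |
| $\sigma_1=\lambda$; the rest at most $\varepsilon^2\lambda$, with sum $k\lambda$ | $\Theta(d_\lambda/\varepsilon^2)$ | $\Theta(d_\lambda/\varepsilon^2)$ |

In the last row, Theorem 3 shows that order $d_\lambda/\varepsilon^2$ is necessary for every oblivious sketch and every estimator. In the other rows, the factor $\varepsilon^{-2}$ comes from the plug-in formula.

**Computational Cost.** Estimator (3) is built from $Y=FP^\top$, since $PFP^\top=PY$, $PF^2P^\top=Y^\top Y$ and $PFg'=Y^\top g'$. For the empirical Fisher, $Y=\frac1n\sum_ig_i(Pg_i)^\top$ can be accumulated in the same pass that sketches the gradients. This takes $O(dm)$ memory, which the plug-in estimator does not need. The saving is in the $n\times m$ database and in the time to scan it. For Kronecker curvature, it suffices to store $AP_A^\top$ and $EP_E^\top$.

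## 5 Conclusion

Uniform approximation of regularized influence becomes possible at the critical dimension $m_\star$. For every sketch, the Galerkin estimator is within a factor $(1-\rho^2)^{-1/2}$ of the best possible error $\rho$.

Two questions remain. Our proof of the leading constant uses independent coordinates, so it does not cover sparse transforms with dependent entries. We also have no matching lower bound for the individual factor sizes of a Kronecker sketch.

## Appendix A. Proofs for Section 2.2 (Regularized Projection)

Let $Q$ be a symmetric operator on a subspace of $\mathbb R^d$. Set $\Psi(Q)=0$ if $Q\preceq0$, and otherwise set
$$\Psi(Q)=\min_{0\le t<1/\lambda_{\max}(Q)}\operatorname{tr}(I-tQ)^{-1},$$
where the trace is taken on that subspace.

**Proposition 8.** Let $Q$ act on $L_0\subseteq\mathbb R^d$ and have a positive eigenvalue. Let $Q_k$ be its compression to $L_0\cap W_1^\perp\cap\dots\cap W_k^\perp$. Put $\psi_0=\Psi(Q)$ and $M=\min\{k:Q_k\preceq0\}$. Under (A1),
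$$\Pr(M>m)\le\exp\big(-c(\sqrt m-C\sqrt{\psi_0})_+^2\big).$$
Under (A2),
$$\Pr(M>m)\le\exp\big(-c(\sqrt m-\sqrt{\psi_0}-C)_+^2\big),\qquad\mathbb E|M-\psi_0|\le C\sqrt{\psi_0}.$$

The plan is to show that, under (A2), each new row lowers $\Psi$ by $1\pm O(\Psi^{-1/2})$ in expectation.

### A.1 Proof of the One-Row Estimates

Fix $Q$ on a subspace $L$, with a positive eigenvalue. Let $X_t=(I-tQ)^{-1}$ and $f(t)=\operatorname{tr}X_t$. The function $f$ is convex and diverges at the right end of its domain, so it has a minimizer $t_0$. At this point $f'(t_0)\ge0$ and $t_0f'(t_0)=0$.

Write $X=X_{t_0}$ and $\psi=\Psi(Q)$. Since $X_t^2=X_t+tQX_t^2$ and $f'(t)=\operatorname{tr}QX_t^2$,
$$\operatorname{tr}X^2=\operatorname{tr}X=\psi\ge1.\tag{8}$$
The last inequality holds because a positive eigenvalue of $Q$ contributes at least one.

Let $w$ be the projection of $W$ onto $L$, and let $Q'$ be the compression of $Q$ to $L\cap w^\perp$. Put $N(t)=w^\top X_tw$. If $w\ne0$, the Schur complement formula says that $(I-tQ')^{-1}$, extended by zero, equals $X_t-X_tww^\top X_t/N(t)$. Hence, on the domain of $f$,
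$$f_1(t):=\operatorname{tr}(I-tQ')^{-1}=f(t)-D(t),\qquad D(t)=\frac{w^\top X_t^2w}{N(t)}=1+t\,\frac{N'(t)}{N(t)}.\tag{9}$$

Set $S=w^\top X^2w$ and $N_0=N(t_0)$. By (8), both have mean $\psi$. Under (A1), Minkowski's inequality in an eigenbasis of $X$ gives
$$\|S\|_{L^2}+\|N_0\|_{L^2}\le C\psi.\tag{10}$$
Under (A2), the Hanson–Wright inequality (Rudelson and Vershynin, 2013) implies $\|W^\top BW-\operatorname{tr}B\|_{L^4}\le C\|B\|_F$ for every symmetric $B$. By (8),
$$\|N_0-\psi\|_{L^4}\le C\sqrt\psi.\tag{11}$$

**Lemma 9 (Lower bound on the decrease).** Let $\xi=S/\max\{N_0,\psi\}$. Then $\Psi(Q')\le\psi-\xi$. Under (A1), $\mathbb E\xi^2\le C$ and $\mathbb E\xi\ge1/C_1$. Under (A2), $\mathbb E\xi\ge(1+C_1/\sqrt\psi)^{-1}$.

*Proof.* If $w\neq0$, then $\Psi(Q')\le f_1(t_0)=\psi-S/N_0$. If $w=0$, then $Q'=Q$ and $\xi=0$. The second-moment bound follows from $\xi\le S/\psi$ and (10).

By Cauchy–Schwarz, $\mathbb E\xi\ge\psi^2/\mathbb E[S\max\{N_0,\psi\}]$. The denominator is at most $\psi^2+\|S\|_{L^2}\|N_0-\psi\|_{L^2}$. Apply (10), and under (A2) also (11). ∎

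The opposite estimate must account for the fact that $f_1$ and $f$ have different minimizers.

**Lemma 10 (Upper bound on the decrease).** Under (A2), $\mathbb E\Psi(Q')\ge\psi-1-C_2/\sqrt\psi$.

*Proof.* Work in an eigenbasis of $Q$, with eigenvalues $q_j$. Write $x_j(t)=(1-tq_j)^{-1}$, $x_j=x_j(t_0)$ and $a_j=q_jx_j$. Multiplying $Q$ by a positive scalar changes neither $\Psi$ nor the $x_j$, so we may assume
$$\sum_{q_j>0}x_ja_j^2=1.$$
For $q_j>0$ we have $x_j\ge1$, and hence $0<a_j\le1$.

Write $t=t_0+s$, so that $x_j(t)=x_j/(1-sa_j)$. The interval $\mathcal I=\{t\ge0:|s|\le1/2\}$ lies in the domain of $f$.

**Bounding $f$.** On $\mathcal I$ we have $sf'(t_0)\ge0$ and $1-sa_j>0$ for all $j$. Keeping only the terms with $q_j>0$ gives
$$f(t)=\psi+sf'(t_0)+s^2\sum_j\frac{x_ja_j^2}{1-sa_j}\ge\psi+\tfrac23s^2.\tag{12}$$

**The good event.** Let $b_j=16q_jx_j^3$ if $q_j>0$, and $b_j=|q_j|x_j^2$ otherwise. By Cauchy–Schwarz and (8),
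$$\sum_{q_j>0}q_jx_j^3=\sum_{q_j>0}x_j^2a_j\le\Big(\sum_jx_j^3\Big)^{1/2}\le\psi^{3/4}.$$
Because $f'(t_0)\ge0$, we also have $\sum_{q_j\le0}|q_j|x_j^2\le\sum_{q_j>0}q_jx_j^2\le\psi^{3/4}$. Thus $\sum_jb_j\le17\psi^{3/4}$.

Each coordinate $w_j$ is sub-Gaussian, so $R=\sum_jb_jw_j^2$ satisfies $\|R\|_{L^8}\le C\psi^{3/4}$. Define
$$\mathcal G=\{N_0\ge\psi/2,\ R\le\psi/20\},\qquad\ell=3R/\psi.$$
Markov's inequality and (11) give
$$\Pr(\mathcal G^c)\le C\psi^{-2},\qquad\mathbb E\ell^2\le C\psi^{-1/2}.\tag{13}$$

**Bounding $D$.** We claim that, on $\mathcal G$,
$$D(t)\le D(t_0)+\ell|s|\qquad\text{for }t\in\mathcal I.\tag{14}$$
First note that $|N'(t_0)|\le\sum_j|q_j|x_j^2w_j^2\le R$.

Suppose $t\le t_0$. Each $x_j(t)$ is log-convex, so $N$ is log-convex and $N'/N$ is nondecreasing. By (9),
$$D(t)\le1+t\,\frac{N'(t_0)}{N_0}\le D(t_0)+\frac{R|s|}{N_0}\le D(t_0)+\ell|s|.$$

Suppose $t\ge t_0$. Convexity gives $N(t)\ge N_0-R/2\ge\psi/3$. Differentiating (9) and dropping the term $-t(N'/N)^2$ yields
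$$D'(t)\le\frac{N'(t)+tN''(t)}{N(t)}=\frac1{N(t)}\sum_jw_j^2\,q_jx_j(t)^2\big(2x_j(t)-1\big).$$
If $q_j>0$, then $x_j(t)\le2x_j$. If $q_j\le0$, then $0<x_j(t)\le x_j\le1$. In both cases the $j$th summand is at most $b_jw_j^2$. Hence $D'(t)\le\ell$, and (14) follows.

**Combining the bounds.** On $\mathcal G$, (12) and (14) give
$$f_1(t)\ge f_1(t_0)+\tfrac23s^2-\ell|s|\qquad\text{for }t\in\mathcal I.$$
Since $\ell\le3/20$, the right side exceeds $f_1(t_0)$ when $|s|=1/2$. In particular $f_1(t_0+1/2)>f_1(t_0)$, so $Q'$ has a positive eigenvalue.

The function $f_1$ is convex on its whole domain, which may be larger than that of $f$. Its minimum is therefore attained in $\mathcal I$. Minimizing the last display gives
$$\Psi(Q')\ge\psi-S/N_0-\tfrac38\ell^2\qquad\text{on }\mathcal G.$$
On $\mathcal G$ we also have $S/N_0\le S/\psi+2S|N_0-\psi|/\psi^2$. By (10) and (11), the mean of this bound is at most $1+C/\sqrt\psi$. Off $\mathcal G$, use $\Psi(Q')\ge0$. Taking expectations and applying (13) proves the lemma. ∎

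### A.2 Proof of Proposition 8

Given the first $k-1$ rows, Lemmas 9 and 10 apply to $Q_{k-1}$ whenever $M\ge k$. Write $\psi_k=\Psi(Q_k)$.

**Upper tail.** Let $\phi(x)=C_1x$ under (A1), and $\phi(x)=x+2C_1\sqrt x$ under (A2). For $k\le M$, let $\xi_k$ be the variable of Lemma 9 at step $k$, and put $\eta_k=\phi'(\psi_{k-1})\xi_k$. For $k>M$, put $\eta_k=1$.

Conditionally on the past, $\eta_k$ is nonnegative and has mean at least one. Its conditional second moment is at most a constant $C_3$, by Lemma 9 and (8). Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\mathbb E\exp\Big(-\theta\sum_{k\le m}\eta_k\Big)\le\exp\big(-m\theta+C_3m\theta^2/2\big)\qquad(\theta\ge0).$$

The function $\phi$ is concave and increasing, so $\phi(\psi_k)\le\phi(\psi_{k-1})-\eta_k$ for $k\le M$. Thus $M>m$ implies $\sum_{k\le m}\eta_k\le\phi(\psi_0)$. Optimizing the Chernoff bound gives
$$\Pr(M>m)\le\exp\Big(-\frac{(m-\phi(\psi_0))_+^2}{2C_3m}\Big)\le\exp\Big(-\frac{(\sqrt m-\sqrt{\phi(\psi_0)})_+^2}{2C_3}\Big).$$
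Under (A2), $\sqrt{\phi(\psi_0)}\le\sqrt{\psi_0}+C_1$. This proves both tail bounds. Summing the second one over $m$ gives $\mathbb E(M-\psi_0)_+\le C\sqrt{\psi_0}$.

**Lower bound on the mean.** Assume (A2), and let $\omega(x)=(\sqrt x-C_2)_+^2$. This function is convex, with derivative $(1-C_2/\sqrt x)_+$. On $\{M\ge k\}$, Lemma 10 gives
$$\mathbb E[\omega(\psi_k)\mid W_1,\dots,W_{k-1}]\ge\omega(\psi_{k-1})-\Big(1-\frac{C_2}{\sqrt{\psi_{k-1}}}\Big)_+\Big(1+\frac{C_2}{\sqrt{\psi_{k-1}}}\Big)\ge\omega(\psi_{k-1})-1.$$
Therefore $\mathbb E\,\omega(\psi_{k\wedge M})+\mathbb E(k\wedge M)\ge\omega(\psi_0)$.

The $\psi_k$ are bounded by $d$, the time $M$ is almost surely finite, and $\psi_M=0$. Letting $k\to\infty$ yields $\mathbb EM\ge\omega(\psi_0)\ge\psi_0-2C_2\sqrt{\psi_0}$. Finally,
$$\mathbb E|M-\psi_0|=2\,\mathbb E(M-\psi_0)_++\psi_0-\mathbb EM\le C\sqrt{\psi_0}.\qquad∎$$

**Corollary 11 (Residual bound).** Assume (A1), and let $\mu>0$. If $m\ge C(d_\mu+\log(1/\delta))$, then $\|F^{1/2}\Pi\|^2\le\mu$ with probability at least $1-\delta$.

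*Proof.* The conclusion says that $Q=I-\mu F^\dagger$, acting on $\operatorname{range}(F)$, is nonpositive on $\operatorname{range}(F)\cap\ker P$. This is automatic if $Q\preceq0$. Otherwise, $t=1/2$ gives $\Psi(Q)\le2d_\mu$, and Proposition 8 applies. ∎

## Appendix B. Proofs for Section 2.3 (Plug-In Estimation)

### B.1 Proof of the Upper Bound

Let $\Delta=P^\top P-I$. We use the sub-Gaussian covariance bound of Koltchinskii and Lounici (2017) in the following form. If $0\preceq\Sigma\preceq I$, $u\ge1$ and $m\ge\operatorname{tr}\Sigma+u$, then with probability at least $1-e^{-u}$,
$$\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|\le C\sqrt{(\operatorname{tr}\Sigma+u)/m}.$$
Apply it to $H$ and to $J=H(I-H)$, with $u=\log(2e/\delta)$. In particular, $\Theta=H^{1/2}\Delta H^{1/2}$ has norm at most $1/2$.

Put $G=F^{1/2}P^\top PF^{1/2}$. As in Hu et al. (2026), the push-through identity gives $\widetilde\tau_\lambda(F^{1/2}y,F^{1/2}y')=y^\top G(G+\lambda I)^{-1}y'$. Moreover,
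$$G+\lambda I=(F+\lambda I)^{1/2}(I+\Theta)(F+\lambda I)^{1/2}.$$
It follows that
$$G(G+\lambda I)^{-1}-H=(I-H)^{1/2}\big[\Theta-\Theta^2(I+\Theta)^{-1}\big](I-H)^{1/2}.$$
The norm of this matrix is at most
$$\|J^{1/2}\Delta J^{1/2}\|+2\|\Theta\|^2\le C\sqrt{\frac{s_\lambda+u}m}+C\,\frac{d_\lambda+u}m\le\varepsilon.\qquad∎$$

### B.2 Proof of the Lower Bound

Rescale so that $\lambda=1$. Let $U$ hold the $k$ eigenvectors, and let $\Lambda$ be the diagonal matrix of their eigenvalues. Put
$$Z=PU,\qquad\Omega=\big(P(F-U\Lambda U^\top)P^\top+\lambda'I\big)^{-1},\qquad Y=Z^\top\Omega Z.$$
Since $P$ is Gaussian, $Z$ and $\Omega$ are independent. In the basis $U$, the form $\widetilde\tau_{\lambda'}$ has matrix
$$\Gamma=Z^\top(Z\Lambda Z^\top+\Omega^{-1})^{-1}Z=Y(I+\Lambda Y)^{-1}.$$

Suppose the estimator is $\varepsilon$-accurate, with $\varepsilon\le1/72$. Then $\|\Gamma-(\Lambda+I)^{-1}\|\le2\varepsilon$, so $\Gamma\succeq I/6$. Thus $Y$ is invertible and $\Gamma^{-1}=Y^{-1}+\Lambda$. Consequently
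$$\|Y^{-1}-I\|=\|\Gamma^{-1}-(\Lambda+I)\|\le6\cdot2\varepsilon\cdot3=36\varepsilon.$$
This gives $Y\succeq\frac23I$ and $\|Y-I\|\le72\varepsilon$.

Let $z_1$ be the first column of $Z$. Given $(\Omega,z_1)$, the entries $Y_{21},\dots,Y_{k1}$ are independent centered Gaussians with variance $\|\Omega z_1\|^2/m$. Their Euclidean norm is therefore $\alpha\|\Omega z_1\|/\sqrt m$, where $\alpha^2\sim\chi^2_{k-1}$. Also let $\beta^2=m\|z_1\|^2\sim\chi^2_m$.

Accuracy forces $\frac23\le Y_{11}\le\|z_1\|\|\Omega z_1\|$ and $\alpha\|\Omega z_1\|/\sqrt m\le72\varepsilon$. Hence it forces $\alpha\le108\,\varepsilon\beta$.

By chi-square tail bounds, $\alpha^2\ge k/4$ and $\beta^2\le2m+3k$ with probability at least $1-2e^{-ck}$. These inequalities contradict $\alpha\le108\,\varepsilon\beta$ when $\varepsilon$ and $m\varepsilon^2/k$ are small enough. ∎

## Appendix C. Proofs for Section 2.4 (Factorized Influence)

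In both cases we show that
$$\|F^{1/2}\Pi\|^2\le2\varepsilon^2\lambda.\tag{15}$$
By (5), this gives $\rho^2\le\varepsilon^2/2$. Then $\rho/\sqrt{1-\rho^2}\le\varepsilon$, and Theorem 1 completes the proof.

### C.1 Proof for Kronecker Curvature

Define $\mathcal S_A,\Pi_A$ from $(A,P_A)$ and $\mathcal S_E,\Pi_E$ from $(E,P_E)$, as in Section 2.1. Since $\mathcal S=\mathcal S_A\otimes\mathcal S_E$, we have $\Pi\preceq\Pi_A\otimes I+I\otimes\Pi_E$. Therefore
$$\|F^{1/2}\Pi\|^2\le\|A^{1/2}\Pi_A\|^2\|E\|+\|A\|\,\|E^{1/2}\Pi_E\|^2.$$
By Corollary 11, each term is at most $\varepsilon^2\lambda$ with probability at least $1-\delta/2$. ∎

### C.2 Proof for Arbitrary Curvature

We apply the two factors one at a time.

**Lemma 12.** Let $Y$ have $d_Ad_E$ rows, and let $B=Y(Y^\top Y+\mu I)^{-1}Y^\top$. Suppose $P_A$ is Gaussian and
$$m_A\ge C(1+\|\operatorname{tr}_AB\|)\log\big((2+\operatorname{tr}B)/\delta\big).$$
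With probability at least $1-\delta$, the matrix $Y_1=(P_A\otimes I)Y$ satisfies $Y_1^\top Y_1+\mu I\succeq\frac12(Y^\top Y+\mu I)$.

*Proof.* Let $Z=Y(Y^\top Y+\mu I)^{-1/2}$, so that $ZZ^\top=B\preceq I$. Let $X_i=Z^\top(W_iW_i^\top\otimes I)Z\succeq0$, where the $W_i^\top/\sqrt{m_A}$ are the rows of $P_A$. Then $\mathbb EX_i=Z^\top Z$. It suffices to show that $\sum_i(Z^\top Z-X_i)/m_A\preceq I/2$.

View $B$ as a $d_A\times d_A$ array of blocks $B_{ab}$, and let $B^\Gamma$ have blocks $B_{ba}$. The Gaussian fourth-moment formula gives
$$\mathbb EX_i^2=Z^\top\big(I\otimes\operatorname{tr}_AB+B+B^\Gamma\big)Z.$$
With $R_{ab}=(e_ae_b^\top-e_be_a^\top)\otimes I$, comparing blocks shows that
$$I\otimes\operatorname{tr}_AB-B^\Gamma=\sum_{a<b}R_{ab}BR_{ab}^\top\succeq0.$$
Hence $\mathbb EX_i^2\preceq2\nu Z^\top Z$, where $\nu=1+\|\operatorname{tr}_AB\|$.

We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $S_i$ be independent centered symmetric matrices with $S_i\preceq bI$ and $\sum_i\mathbb ES_i^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+b/3$,
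$$\Pr\Big(\lambda_{\max}\Big(\sum_iS_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big).$$
Take $S_i=(Z^\top Z-X_i)/m_A$, $b=1/m_A$, $t=1/2$ and $V=(2\nu/m_A)(Z^\top Z+e_1e_1^\top)$. Then $\|V\|\le4\nu/m_A$ and $\operatorname{tr}V/\|V\|\le1+\operatorname{tr}B$. The failure probability is at most $4(1+\operatorname{tr}B)e^{-cm_A/\nu}\le\delta$. ∎

*Proof of Theorem 6(ii).* Apply Lemma 12 to $Y=F^{1/2}$, with failure probability $\delta/4$. On the resulting event,
$$B_1:=Y_1(Y_1^\top Y_1+\mu I)^{-1}Y_1^\top\preceq2(P_A\otimes I)B(P_A\otimes I)^\top.$$
Thus $\operatorname{tr}_EB_1\preceq2P_A\Sigma P_A^\top$, where $\Sigma=\operatorname{tr}_EB$ has trace $d_\mu$.

Chevet's inequality and Gaussian concentration give, with probability at least $1-\delta/4$,
$$\sqrt{m_A}\,\|P_A\Sigma^{1/2}\|\le\sqrt{d_\mu}+\|\Sigma\|^{1/2}\big(\sqrt{m_A}+\sqrt{2\log(4/\delta)}\big).$$
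Markov's inequality gives $\operatorname{tr}(P_A\Sigma P_A^\top)\le4d_\mu/\delta$ with probability at least $1-\delta/4$. On these three events,
$$\|\operatorname{tr}_EB_1\|\le C\big(\|\operatorname{tr}_EB\|+d_\mu/m_A\big),\qquad\operatorname{tr}B_1\le8d_\mu/\delta.$$

Condition on $P_A$. The assumptions on $m_E$ and $m_Am_E$ allow us to apply Lemma 12 to $Y_1$ and $P_E$, with the factors exchanged and failure probability $\delta/4$. Altogether, with probability at least $1-\delta$,
$$F^{1/2}P^\top PF^{1/2}+\mu I\succeq\tfrac14(F+\mu I).$$
For $y\in\mathcal N$, this gives $y^\top Fy\le3\mu\|y\|^2$. Since $\mu=\varepsilon^2\lambda/2$, (15) follows. ∎
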